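# Learning Relational Causal Models from One Sample: A Characterization of What Can Be Recovered

Claude

*Autonomous unpublished manuscript*

## Abstract

The relational causal model (RCM) of Maier et al. (2010) describes cause and effect among interconnected entities. Existing completeness guarantees for learning an RCM assume a conditional independence oracle. An analyst has much less: one skeleton, and one value for each attribute of each item. We determine what such a sample reveals about a linear Gaussian RCM with well-conditioned covariance. We define a *discrepancy* between two structures, computed from the skeleton alone, that weighs the adjacencies and colliders on which they disagree. Along an arbitrary sequence of skeletons, two structures can be told apart from one sample *if and only if* their discrepancy diverges. A single learning algorithm attains this limit for all but an arbitrarily small fraction of the parameters, with constants independent of the skeleton. The limit is neither finer nor coarser than Markov equivalence. One sample can orient dependencies that conditional independence cannot. Conversely, at degree about $\sqrt n$ a dependency can be detectable while no method can consistently learn its direction, although an oracle orients it.

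## 1 INTRODUCTION

Causal discovery from propositional data has two complementary foundations. Verma and Pearl (1990) showed that two directed acyclic graphs are Markov equivalent exactly when they share their adjacencies and unshielded colliders. Independent replication then ensures that these features can be estimated. Relational data offer no such replication. A database of employees and products is a single draw from a joint distribution over all of its items, and a larger database is a single draw from a different distribution.

The theory of relational causal models has concentrated on the first foundation. Maier et al. (2013a,b) developed relational *d*-separation, abstract ground graphs, and the RCD learning algorithm. Lee and Honavar (2015) showed that abstract ground graphs are incomplete, and proposed to base learning on adjacency-faithfulness and orientation-faithfulness. They later characterized Markov equivalence under path semantics and gave a complete learning algorithm (Lee and Honavar, 2016). Negro et al. (2025) treated latent confounders. The completeness guarantees in this literature presuppose an oracle. Tests and heuristics that stand in for the oracle have been studied (Lee and Honavar, 2019; Ahsan et al., 2022), as has identification from given relational distributions (Ejaz and Bareinboim, 2026).

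**Motivation and Contributions.** Lee and Honavar (2015) separate three links: from distributions to ground graphs, from ground graphs to the RCM, and from the RCM to its lifted representation. Learning also requires a link from the observed database to the distribution. To our knowledge, it has not been determined which causal features survive that link. We answer this question for linear Gaussian RCMs with well-conditioned covariance. (i) We prove a one-sample counterpart of the Verma–Pearl theorem, which is a necessary and sufficient condition valid on all skeletons. (ii) We give an algorithm that recovers the structure up to the ambiguity that this condition shows to be unavoidable. (iii) On skeletons of bounded degree, we show that the algorithm makes a bounded number of errors in the adjacencies and unshielded colliders of the whole ground graph, and orients dependencies beyond the Markov equivalence class. (iv) We locate the degree at which orientation from one sample can become impossible.

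Several ingredients have precedents. Chickering (1995) connected equivalent graphs by edge reversals, and Ghassami et al. (2020) expressed such transformations as rotations of a factor of the precision matrix. We use an approximate, operator-valued form of these rotations. Evans (2020) related the difficulty of model selection to the order of contact between models, an idea behind our second-order analysis. The Frobenius norm governs the equivalence of Gaussian measures (Feldman, 1958; Hájek, 1958) and one-sample estimation of Ising models (Dagan et al., 2021). Parameter sharing is known to improve identifiability under repeated sampling (Peters and Bühlmann, 2014; Boege et al., 2024). The main difficulty here is that every bound must hold uniformly over skeletons.

## 2 PRELIMINARIES

We use the terminology of Lee and Honavar (2015). A *schema* lists entity classes, relationship classes, and attribute classes $X_1,\dots,X_p$. A *skeleton* $\sigma$ is a finite instance of the schema, in which $n_i\ge1$ items carry $X_i$. A relational path $P$ leads from an item $v$ to a *terminal set* $P|_v$. A *dependency* $P.X_i\to[I].X_j$ makes the values of $X_i$ on $P|_v$ causes of $X_j$ at $v$. These instance-level edges form the *ground graph*.

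We fix $m$ candidate dependencies, for example all those within a hop threshold. A *structure* $M$ is a set of candidates that is acyclic on the attribute classes. We write $i\to j$ if $M$ contains a dependency from $X_i$ to $X_j$.

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{dist}$ is Frobenius distance. We repeatedly use $\|A\|\le\|A\|_F$ and $\|AB\|_F\le\|A\|\|B\|_F$. *Constants never depend on the skeleton*, and "bounded" means bounded by a constant.

### 2.1 LINEAR RELATIONAL CAUSAL MODEL

A dependency $d$ from $X_i$ to $X_j$ with path $P$ defines an $n_j\times n_i$ matrix $A_d$. Its $(v,u)$ entry is zero unless $u\in P|_v$. In that case it is $1$ for sum aggregation and the reciprocal of the size of $P|_v$ for mean aggregation. Our two theorems hold for arbitrary real matrices $A_d$. They therefore cover bridge burning semantics, path semantics, and weighted relationships.

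**Definition 1.** A *linear Gaussian RCM* with structure $M$ generates the centered attribute vectors $x_j\in\mathbb R^{n_j}$ by
$$x_j=\sum_i\ \sum_{d\in M\text{ from }X_i\text{ to }X_j}\beta_dA_dx_i+\sqrt{\omega_j}\,\varepsilon_j ,$$
where $\omega_j>0$ and all coordinates of $\varepsilon$ are independent standard normal. A *sample* is one draw of $x=(x_1,\dots,x_p)$.

Let $\mathcal A_{ji}$ be the span of the matrices $A_d$ of the dependencies of $M$ from $X_i$ to $X_j$. Let $\mathcal T(M)$ be the linear space of block matrices $L$ with $L_{jj}=\ell_jI$ and $L_{ji}\in\mathcal A_{ji}$ for $i\ne j$. Its dimension is at most $p+m$. The model reads $Lx=\varepsilon$ with $L\in\mathcal T(M)$ and $\ell_j=\omega_j^{-1/2}$. The precision matrix of $x$ is $K_L=L^\top L$.

For a constant $R\ge2$, the parameter set is the convex body
$$\Theta_R(M)=\{L\in\mathcal T(M): 1/R\le\ell_j\le R,\ \|L_{ji}\|\le R\text{ for }i\ne j\}.$$
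By acyclicity, $L^{-1}$ is given by a Neumann series with at most $p$ terms. Hence, for some $\lambda=\lambda(p,R)$, the spectrum of $K_L$ lies in $[1/\lambda,\lambda]$ throughout $\Theta_R(M)$. Conversely, such a spectral bound places $L$ in $\Theta_R(M)$ for an $R$ determined by the bound.

With fixed coefficients and variances, one $R$ serves all skeletons of a given maximum degree. Under mean aggregation, bounded column sums of the $A_d$ suffice, whatever the degrees.

**Definition 2 (One-sample error).** A *test* between $M$ and $M'$ sees $\sigma$ and one sample, and names one of the two structures. Average its error probability uniformly over $\Theta_R(M)$, do the same over $\Theta_R(M')$, and add the two averages. The infimum of this sum over all tests is $e_\sigma(M,M')$.

Some allowance for exceptional parameters is needed even in the propositional case, where coefficients can vanish or cancel. Averaging makes this allowance without assuming faithfulness.

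### 2.2 GAUSSIAN DIVERGENCES

We write $\mathrm{KL}(K\|K')$ for the Kullback–Leibler divergence between centered Gaussians with precision matrices $K$ and $K'$. We write $\mathrm{KL}(K\|M')$ for its minimum over all distributions of the structure $M'$, with no bound on their parameters. Equation (2) in the Appendix gives this minimum in closed form.

**Lemma 1.** *Let $K$ have spectrum in $[1/\lambda,\lambda]$.*

*(a) If $K'$ does too, then $\mathrm{KL}(K\|K')$ and $\|K-K'\|_F^2$ agree up to factors depending only on $\lambda$.*

*(b) If $\mathrm{KL}(K\|K')\le D$, then $\|K'\|$, $\|K'^{-1}\|$ and $\|K-K'\|_F$ are bounded in terms of $\lambda$ and $D$.*

*(c) For $L,\tilde L\in\Theta_R(M)$, the quantities $\|L-\tilde L\|_F$ and $\|K_L-K_{\tilde L}\|_F$ agree up to factors depending only on $p$ and $R$.*

*Proof.* See Appendix.

## 3 DISTINGUISHING TWO RCMS

### 3.1 ADJACENCIES AND COLLIDERS

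Forgetting directions gives the *adjacency spaces* of $M$:
$$\mathcal U_{ji}=\mathcal A_{ji}+\mathcal A_{ij}^\top\quad(i\ne j),\qquad \mathcal U_{ii}=\mathbb R I .$$
At most one of the two summands is nonzero. Primed spaces belong to $M'$, and an empty maximum is zero.

**Definition 3 (Adjacency defect).**
$$\alpha(M,M')=\max_{i\ne j}\ \max\{\operatorname{dist}(A,\mathcal U'_{ji}):A\in\mathcal U_{ji},\ \|A\|\le1\}.$$

A *triple* is a list $(i,k,j)$ with $k\notin\{i,j\}$. It is a *collider* of $M$ if $i\to k\leftarrow j$. We allow $i=j$, since two instances of one attribute class can share a child. This case underlies the relational bivariate orientation rule of Maier et al. (2013a).

**Definition 4 (Orientation defect).** The *weight* of a triple in $M$ is
$$w_M(i,k,j)=\max\operatorname{dist}(A^\top B,\ \mathcal U_{ij}).$$
The maximum is over $A\in\mathcal U_{ki}$ and $B\in\mathcal U_{kj}$ of operator norm at most $1$, with $B=A$ required when $i=j$. The *orientation defect* $\gamma(M,M')$ is the largest weight in $M$ of a collider of $M$ that is not a collider of $M'$.

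The matrix $A^\top B$ records the association created by conditioning on common children. The weight measures the part of it that the adjacency between $X_i$ and $X_j$ cannot absorb. Thus it quantifies how far the triple is from being shielded.

**Definition 5 (Discrepancy).**
$$\delta_\sigma(M,M')=\max\{\alpha(M,M'),\ \alpha(M',M),\ \gamma(M,M'),\ \gamma(M',M)\}.$$

**Example 1.** Take one entity class with $n$ items and no relationships, so that every $A_d$ is the identity. Then $\delta_\sigma=0$ if the two graphs have the same adjacencies and unshielded colliders, and $\delta_\sigma=\sqrt n$ otherwise.

**Theorem 1.** *Fix $p$, $m$ and $R$. The following hold for all skeletons and all structures $M,M'$.*

*(a) For each $\eta>0$ there is a constant $C$ such that $\delta_\sigma(M,M')>C$ implies $e_\sigma(M,M')\le\eta$.*

*(b) For each $D$ there is a constant $c>0$ such that $\delta_\sigma(M,M')\le D$ implies $e_\sigma(M,M')\ge c$.*

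*Consequently, along any sequence of skeletons $\sigma_t$,*
$$e_{\sigma_t}(M,M')\to0\quad\Longleftrightarrow\quad\delta_{\sigma_t}(M,M')\to\infty .$$

*Proof.* See Appendix.

The criterion does not involve $R$, and it uses products of at most two dependency matrices, however deep the model is.

### 3.2 REVERSAL AND RIGIDITY

Two lemmas carry the proof. The first says that under bounded discrepancy, *every* parameter of one structure has a close partner in the other.

**Lemma 2 (Reversal).** *Suppose $\delta=\delta_\sigma(M,M')\le D$. There are constants $R'$ and $C$, depending only on $p,R,D$, such that each $L\in\Theta_R(M)$ has a partner $L'\in\Theta_{R'}(M')$ with*
$$\|K_L-K_{L'}\|_F\le C\delta,\qquad \|L'-I\|\le C\|L-I\| .$$

*Proof.* See Appendix.

The second says that a rival structure cannot fit a fixed fraction of the parameters by accident.

**Lemma 3 (Rigidity).** *Suppose $\mathrm{KL}(K_L\|M')\le D$ for all $L$ in a subset of $\Theta_R(M)$ of relative volume at least $\eta>0$. There is a constant $C$, depending only on $p,m,R,D,\eta$, such that $\alpha(M,M')\le C$. If also $\alpha(M',M)\le D$, then $\delta_\sigma(M,M')\le C$.*

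*Proof.* See Appendix.

**Corollary 1.** *Two structures generate the same set of distributions on $\sigma$ if and only if $\delta_\sigma(M,M')=0$.*

*Proof.* Sufficiency is Lemma 2. For necessity, replace each $A_d$ by a block diagonal matrix of $t$ copies of it. The two sets of distributions remain equal, so Lemma 3, applied in both directions, bounds the new discrepancy independently of $t$. That discrepancy equals $\sqrt t\,\delta_\sigma(M,M')$. ∎

## 4 LEARNING AN RCM FROM ONE SAMPLE

### 4.1 AN ALGORITHM THAT ATTAINS THE LIMIT

Let $\mathcal K$ be the linear span of the matrices $L^\top L$, over all $L\in\mathcal T(M)$ and all structures $M$. Its dimension is at most $(p+m)^2$. The algorithm receives the skeleton, a sample $x$, the bound $R$, a threshold $\tau$, and a family of structures, which may be all of them.

1. Compute the maximizer $\hat K$ of $\log\det K-x^\top Kx$ over the matrices $K\in\mathcal K$ with spectrum in $[1/\lambda,\lambda]$.
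2. Let $\mathcal F$ consist of the structures $M'$ in the family with $\mathrm{KL}(\hat K\|M')\le\tau$.
3. Return an $\hat M\in\mathcal F$ that minimizes $\max_{M'\in\mathcal F}\alpha(\hat M,M')$. If $\mathcal F$ is empty, return any member of the family.

Step 1 is a convex program in a bounded number of variables. Step 2 solves one least squares problem per attribute class and structure. Step 3 selects the structure whose adjacencies are most nearly contained in those of every structure that fits.

**Theorem 2.** *For all $p,m,R$ and $\eta>0$ there are constants $\tau$ and $C$ with the following property. Let $\sigma$ be any skeleton and $M$ any structure in the family. For all $L\in\Theta_R(M)$ outside a set of relative volume at most $\eta$, the output on one sample satisfies*
$$\Pr\nolimits_L\big[\delta_\sigma(M,\hat M)\le C\big]\ge1-\eta .$$

*Proof.* See Appendix.

By Theorem 1(b), no method can consistently separate structures of bounded discrepancy. In this sense the algorithm is complete for one-sample learning. The proof also shows that Theorem 2 holds for independent non-Gaussian noise with bounded fourth moments.

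### 4.2 SKELETONS OF BOUNDED DEGREE

**Corollary 2.** *Use sum or mean aggregation, and suppose every row and column of every $A_d$ has at most $\Delta$ nonzero entries. There is a constant $C'=C'(p,m,R,\eta,\Delta)$ such that, on the event of Theorem 2:*

*(a) the ground graphs of $M$ and $\hat M$ differ in at most $C'$ adjacencies and unshielded colliders;*

*(b) if more than $C'$ instances of $X_i$ have a child of class $X_k$ in the true ground graph, and more than $C'$ have none, then $i\to k$ in $\hat M$.*

*Proof.* See Appendix.

Part (a) eliminates every rival whose ground graph differs from the truth in a growing number of adjacencies or unshielded colliders. Part (b) goes beyond conditional independence.

**Example 2.** Let $X$ and $Y$ belong to two entity classes joined by a one-to-one relationship. The structures $X\to Y$ and $Y\to X$ have Markov equivalent ground graphs on every skeleton. Suppose $s\ge1$ pairs are linked and $r$ items on each side are unlinked. For the incidence matrix $A$, both $A^\top A$ and $AA^\top$ are diagonal with $s$ ones and $r$ zeros. Hence
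$$\delta_\sigma^2=\frac{sr}{s+r}.$$
The direction can be learned from one sample exactly when both $s$ and $r$ diverge.

### 4.3 A LIMIT TO ORIENTATION

Now let the relationship be many-to-many, with $n$ items on each side, each related to exactly $k\ge2$ items on the other side. An oracle orients the dependency, since the two ground graphs have different unshielded colliders.

**Corollary 3.** *Let $q$ be the number of 4-cycles in this bipartite graph. Along any sequence of such skeletons, $X\to Y$ can be distinguished from the empty structure if $n/k\to\infty$. It can be distinguished from $Y\to X$ if and only if*
$$\frac{nk(k-1)+4q}{k^4}\to\infty .$$

*Proof.* Let $A$ be the incidence matrix divided by $k$. Then $\|A\|=1$ and $\|A\|_F^2=n/k$, which gives the first statement by Theorem 1.

Between the two orientations, both adjacency defects vanish. The diagonal of $A^\top A$ is constant. Its off-diagonal entries are $c_{uv}/k^2$, where $c_{uv}$ counts common neighbors. Summing over ordered pairs of distinct items gives $\sum c_{uv}=nk(k-1)$ and $\sum c_{uv}(c_{uv}-1)=4q$. The same holds for $AA^\top$. The displayed expression is therefore $\delta_\sigma^2$. ∎

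Orientation is thus always possible when $k=o(\sqrt n)$. The next example shows that this range is sharp.

**Example 3.** Let the skeleton be the point–line incidence graph of a projective plane. Then $n=k^2-k+1$ and $q=0$, so the two orientations have $\delta_\sigma<1$, while $n/k\to\infty$. The dependency is detected with vanishing error. Its direction cannot be learned consistently, although the two ground graphs differ in about $n^2$ unshielded colliders.

Degree alone does not decide the matter. For a disjoint union of complete bipartite graphs $K_{k,k}$, the formula gives $\delta_\sigma^2=n(k-1)/k^2$, and orientation is possible whenever $k=o(n)$.

## 5 CONCLUDING REMARKS

Adjacencies and colliders, the two features on which Lee and Honavar (2015) based learning with an oracle, also determine what one relational sample reveals, provided that they are weighed on the observed skeleton. For well-conditioned linear Gaussian RCMs, zero discrepancy means distributional equivalence, bounded discrepancy rules out consistent testing, and diverging discrepancy permits it. One algorithm makes all the distinctions that can be made.

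The results assume that all attributes are observed and that the numbers of attribute classes and candidate dependencies are fixed. The constants are not optimized, and the search over structures is exhaustive. Three questions remain open: 1) the criterion for ill-conditioned models, in which one item strongly affects unboundedly many others; 2) the criterion for discrete or non-Gaussian mechanisms, which can carry further information about direction; and 3) whether a greedy search attains the same limit.

## APPENDIX

### Proof of Lemma 1

We have $2\,\mathrm{KL}(K\|K')=\sum(\mu-1-\log\mu)$, summed over the eigenvalues $\mu$ of $K^{-1/2}K'K^{-1/2}$. On a compact subset of $(0,\infty)$, the summand is comparable to $(\mu-1)^2$. This gives (a). A bound on the sum confines every $\mu$ to such a subset, which gives (b).

For (c), the bound $\|K_L-K_{\tilde L}\|_F\le(\|L\|+\|\tilde L\|)\|L-\tilde L\|_F$ is immediate. Conversely, $W=\tilde LL^{-1}$ is triangular in a topological order, with positive diagonal. Since $w^2-1-2\log w\ge(w-1)^2$ for $w>0$,
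$$2\,\mathrm{KL}(K_L\|K_{\tilde L})=\|W\|_F^2-\sum_jn_j-2\log\det W\ge\|W-I\|_F^2 .$$
Now use (a) and $\tilde L-L=(W-I)L$. ∎

### Comparing weights

**Claim 1.** *If $\alpha(M,M')\le a$ and $\alpha(M',M)\le a$, then every triple satisfies*
$$1+w_{M'}\le(1+a)^3(1+w_M),\tag{1}$$
*and likewise with $M$ and $M'$ exchanged.*

*Proof.* Take $A,B$ as in the definition of $w_{M'}(i,k,j)$. Let $\tilde A,\tilde B$ be their orthogonal projections onto $\mathcal U_{ki},\mathcal U_{kj}$. These have operator norm at most $1+a$, and $\|A^\top B-\tilde A^\top\tilde B\|_F\le a(2+a)$.

The product $\tilde A^\top\tilde B$ is within $(1+a)^2w_M$ of some $Z\in\mathcal U_{ij}$. This $Z$ has $\|Z\|\le(1+a)^2(1+w_M)$ and lies within $a\|Z\|$ of $\mathcal U'_{ij}$. The three bounds add up to $(1+a)^3(1+w_M)-1$. ∎

Fix topological orders $\pi$ of $M$ and $\pi'$ of $M'$. Call a triple $(i,k,j)$ *switched* if $k$ follows both $i$ and $j$ in exactly one of these orders. We use the following observation, and its analogue for $M'$.

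$(\ast)$ If $k$ follows $i$ and $j$ in $\pi$, and $(i,k,j)$ is not a collider of $M$, then $w_M(i,k,j)=0$.

Indeed, one of $\mathcal U_{ki}$ and $\mathcal U_{kj}$ is then zero.

### Proof of Lemma 2

Implied constants depend only on $p,R,D$.

*Switched triples have $w_M=O(\delta)$.* Suppose $k$ follows $i$ and $j$ only in $\pi$. Then the triple is not a collider of $M'$, so $w_M\le\delta$ by the definition of $\gamma$ or by $(\ast)$. In the opposite case $w_{M'}\le\delta$, and (1) gives $w_M\le(1+\delta)^4-1$.

*Sorting.* For an order $\rho$, let $\mathcal T_\rho$ consist of the block matrices with scalar diagonal blocks, with $L_{ji}\in\mathcal U_{ji}$ when $i$ precedes $j$, and with all other blocks zero. Thus $\mathcal T_\pi=\mathcal T(M)$.

Transform $\pi$ into $\pi'$ as follows. Move the last element of $\pi'$ to the end by adjacent swaps, and repeat on the remaining prefix. Consider a swap that moves $i$ past $j$, and let $h$ be any class currently before $i$. In $\pi$, the class $j$ follows both $i$ and $h$. In $\pi'$, the class $i$ follows both $j$ and $h$. Hence the triples
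$$(i,j,i),\quad(j,i,j),\quad(i,j,h),\quad(j,i,h)$$
are all switched.

*One swap.* Let the swap turn $\rho$ into $\tilde\rho$. Let $L\in\mathcal T_\rho$ have bounded norm and positive diagonal bounded away from zero. Write $L_{ii}=aI$, $L_{jj}=bI$, $L_{ji}=A$, and set
$$r=\big(a^2+\|A\|_F^2/n_i\big)^{1/2},\qquad s=\big(a^2+\|A\|_F^2/n_j\big)^{1/2}.$$
Let $G$ be the identity outside the blocks indexed by $i,j$, and on those blocks put
$$G=\begin{pmatrix}(a/r)I&A^\top/r\\-A/s&(a/s)I\end{pmatrix},\qquad\text{so that}\qquad
GG^\top=\begin{pmatrix}(a^2I+A^\top A)/r^2&0\\0&(a^2I+AA^\top)/s^2\end{pmatrix}.$$
The scalar matrices nearest to $A^\top A$ and $AA^\top$ are $(r^2-a^2)I$ and $(s^2-a^2)I$. The first two switched triples therefore give $\|GG^\top-I\|_F=O(\delta)$. As $G$ is square, also $\|G^\top G-I\|_F=O(\delta)$.

The product $GL$ differs from $L$ only in block rows $i$ and $j$. For $h$ before $i$, these rows contain
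$$\begin{aligned}
(GL)_{ii}&=(a^2I+A^\top A)/r,&(GL)_{ij}&=bA^\top/r,&(GL)_{ih}&=(aL_{ih}+A^\top L_{jh})/r,\\
(GL)_{ji}&=0,&(GL)_{jj}&=(ab/s)I,&(GL)_{jh}&=(aL_{jh}-AL_{ih})/s,
\end{aligned}$$
and their other blocks vanish. Let $\tilde L$ be the orthogonal projection of $GL$ onto $\mathcal T_{\tilde\rho}$. The switched triples give $\|\tilde L-GL\|_F=O(\delta)$. Hence $\|K_{\tilde L}-K_L\|_F=O(\delta)$.

The new diagonal entries are $r$ and $ab/s$. Thus $\tilde L$ again has bounded norm and positive diagonal bounded away from zero. Each changed off-diagonal block, and its projection error, is $O(\|L-I\|)$ in operator norm. So are $r-1$ and $ab/s-1$. Therefore $\|\tilde L-I\|=O(\|L-I\|)$.

*Conclusion.* After fewer than $p^2$ swaps we reach a matrix in $\mathcal T_{\pi'}$. When $i$ precedes $j$ in $\pi'$, we have $\mathcal U'_{ji}=\mathcal A'_{ji}$. Project each such block onto this space. The block moves, in Frobenius norm, by at most $\delta$ times its operator norm. The result is the required $L'$. ∎

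### Proof of Lemma 3

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $\Theta\subset\mathbb R^\nu$ is a convex body, $E\subset\Theta$ has relative volume at least $\eta$, and $f$ is a real polynomial of degree at most $g$, then
$$\sup_\Theta|f|\le(4\nu/\eta)^g\sup_E|f| .$$

*Step 1: the best fit is a rational function of bounded degree.* Let $K$ be positive definite and $\Sigma=K^{-1}$. For a parameter $L'$ of $M'$,
$$2\,\mathrm{KL}(K\|K_{L'})=\operatorname{tr}(L'\Sigma L'^\top)-\sum_jn_j(1+2\log\ell'_j)+\log\det K .$$
This separates over the block rows of $L'$.

Fix $j$. Let $F_0$ be the $j$th block row of the identity, divided by $\sqrt{n_j}$. Let $F_1,F_2,\dots$ be a Frobenius-orthonormal basis of the block rows whose $j$th block is zero and whose $i$th block lies in $\mathcal A'_{ji}$ for $i\ne j$. There are at most $m$ of these, and they are orthogonal to $F_0$. Row $j$ of $L'$ has the form $\ell'_j\sqrt{n_j}\sum_sc_sF_s$ with $c_0=1$.

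Let $\Gamma_j$ be the matrix with entries $\operatorname{tr}(F_s\Sigma F_t^\top)$. Let $\Gamma_j^\circ$ be $\Gamma_j$ without row and column $0$, with determinant $1$ if it is empty. Minimizing $c^\top\Gamma_jc$ subject to $c_0=1$, and then minimizing over $\ell'_j$, gives
$$c=\frac{\operatorname{adj}(\Gamma_j)e_0}{\det\Gamma_j^\circ},\qquad(\ell'_j)^2=\frac{\det\Gamma_j^\circ}{\det\Gamma_j}.$$
Call the resulting minimizer $L^*$. In particular,
$$2\,\mathrm{KL}(K\|M')=\log\det K+\sum_jn_j\log\frac{\det\Gamma_j}{\det\Gamma_j^\circ}.\tag{2}$$

Now take $K=K_L$ with $L\in\Theta_R(M)$, and put $\Phi(L)=K_L-K_{L^*}$. Let $u=\prod_j\ell_j$. By acyclicity, $uL^{-1}$ is a polynomial in $L$ of degree at most $p-1$. Hence $u^2\Sigma$ is a polynomial of degree at most $2p-2$. The formulas above then yield
$$\Phi=H/f,\qquad f=u^e\prod_j\det\Gamma_j\det\Gamma_j^\circ .$$
Here $H$ is a matrix-valued polynomial and $f$ is a scalar polynomial. Their degrees and the exponent $e$ are bounded in terms of $p$ and $m$.

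Since the $F_s$ are orthonormal, every $\Gamma_j$ has spectrum in $[1/\lambda,\lambda]$. Thus $f$ lies between two positive constants on $\Theta_R(M)$.

*Step 2: the fit is good everywhere.* On the given subset, $\|\Phi\|_F$ is bounded by Lemma 1(b). Hence so is the real polynomial $\|H\|_F^2$. By the Remez inequality, $\|H\|_F$ is bounded on all of $\Theta_R(M)$.

*Step 3: expansion at the identity.* Let $T\in\mathcal T(M)$ have zero diagonal and blocks of operator norm at most $1$. Then $I+tT\in\Theta_R(M)$ for $|t|\le1$. Along this segment, $H$ and $f$ are bounded polynomials in $t$ of bounded degree. Interpolation at fixed nodes bounds their coefficients, in Frobenius norm in the case of $H$.

At $t=0$ we have $L^*=I$ and $f=1$. Therefore
$$\Phi(I+tT)=t\Phi_1+t^2\Phi_2+\cdots,$$
with $\|\Phi_1\|_F$ and $\|\Phi_2\|_F$ bounded. The minimizer is an analytic curve $L^*=I+tS+t^2S_2+\cdots$ in $\mathcal T(M')$. Comparing coefficients gives
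$$T+T^\top=S+S^\top+\Phi_1,\tag{3}$$
$$T^\top T=S^\top S+S_2+S_2^\top+\Phi_2.\tag{4}$$
The blocks of $S+S^\top$ lie in the adjacency spaces of $M'$. Taking $T$ with one nonzero block in (3) shows that $\alpha(M,M')$ is bounded.

*Step 4: colliders.* Assume $\alpha(M',M)\le D$. Let $T'$ be the part of $T+T^\top$ that is strictly lower block triangular in the order $\pi'$. The matrix $S$ is lower block triangular in that order, with scalar diagonal blocks. So (3) bounds $\|S-T'\|_F$, and hence also $\|S\|$ and $\|S^\top S-T'^\top T'\|_F$. By (4), for a constant $C_0$,
$$\operatorname{dist}\big((T^\top T-T'^\top T')_{ij},\ \mathcal U'_{ij}\big)\le C_0\quad\text{for all }i,j.\tag{5}$$

Let $(i,k,j)$ be switched, and take $A,B$ as in Definition 4. Choose $T$ so that $T+T^\top$ has $A$ in block $(k,i)$, $B$ in block $(k,j)$, their transposes in the mirrored positions, and zeros elsewhere. Then $(T^\top T)_{ij}$ equals $A^\top B$ if $k$ follows $i$ and $j$ in $\pi$, and is zero otherwise. The same holds for $T'$ and $\pi'$.

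Thus (5) places $A^\top B$ within $C_0$ of some $Z\in\mathcal U'_{ij}$. Since $\|Z\|\le1+C_0$, this $Z$ is within $D(1+C_0)$ of $\mathcal U_{ij}$. So $w_M$ is bounded on switched triples.

Finally, consider a collider of exactly one of the two structures. If it is switched, its weight in $M$ is bounded. If it is not switched, its weight in the other structure is zero by $(\ast)$. In either case, (1) bounds its weight in both structures. Hence $\delta_\sigma(M,M')$ is bounded. ∎

### Proof of Theorem 2

Let $K=K_L$ and $\Sigma=K^{-1}$. Let $\xi$ be the orthogonal projection of $\Sigma-xx^\top$ onto $\mathcal K$. For symmetric $J$ with $\|J\|_F=1$,
$$\operatorname{Var}(x^\top Jx)=2\|L^{-\top}JL^{-1}\|_F^2\le2\lambda^2 .\tag{6}$$
Hence $\mathbb E\|\xi\|_F^2\le2\lambda^2(p+m)^2$. Since $K$ is feasible in Step 1, the optimality of $\hat K$ gives
$$2\,\mathrm{KL}(K\|\hat K)\le\operatorname{tr}\big((\hat K-K)(\Sigma-xx^\top)\big)\le\|\hat K-K\|_F\|\xi\|_F .$$
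By Lemma 1(a) and Markov's inequality, there is a constant $C_1$ such that $\|\hat K-K\|_F\le C_1$ with probability at least $1-\eta$. We work on this event.

By Lemma 1(a), we can choose the constant $\tau$ so that $\mathrm{KL}(\hat K\|K)\le\tau$. Then $M\in\mathcal F$. For any $M'\in\mathcal F$, Lemma 1(b) shows that its best fit to $\hat K$ is well-conditioned and at bounded distance from $\hat K$, hence from $K$. So $\mathrm{KL}(K\|M')\le D_1$ for a constant $D_1$.

For each structure $M'$, define
$$E_{M'}=\{L\in\Theta_R(M):\mathrm{KL}(K_L\|M')\le D_1\}.$$
Let the exceptional set be the union of those $E_{M'}$ whose relative volume is below $\eta2^{-m}$. It does not depend on the sample, and its relative volume is at most $\eta$.

For $L$ outside this set, every $M'\in\mathcal F$ satisfies the hypothesis of Lemma 3, with $D_1$ and $\eta2^{-m}$. Thus $\alpha(M,M')\le C_2$ for all $M'\in\mathcal F$. Step 3 then ensures that $\alpha(\hat M,M)\le C_2$. The second part of Lemma 3, with $D=\max(D_1,C_2)$, bounds $\delta_\sigma(M,\hat M)$. ∎

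The law of the noise entered only through (6). For independent standardized noise with fourth moments at most $\mu_4$, the bound in (6) holds with $\max(2,\mu_4-1)$ in place of $2$.

### Proof of Theorem 1

(a) Apply Theorem 2 to the family $\{M,M'\}$, with $\eta/4$ in place of $\eta$. If the discrepancy exceeds the resulting constant, each of the two average errors is at most $\eta/2$.

(b) Lemma 2 supplies partners, but we must show that their neighborhoods occupy a constant fraction of $\Theta_R(M')$. Below, $c$ denotes positive constants that may change from line to line.

Let $\mathcal Q$ and $\mathcal B\subset\mathcal Q$ be the unit balls of $\mathcal T(M)$ in the operator and Frobenius norms. Put $N=\operatorname{vol}\mathcal Q/\operatorname{vol}\mathcal B$, and define $\mathcal Q',\mathcal B',N'$ likewise for $M'$. Both spaces have bounded dimension, and
$$I+\tfrac12\mathcal Q\subset\Theta_R(M)\subset pR\,\mathcal Q ,$$
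with the same inclusions for $M'$. By Lemma 2, there is a constant $\epsilon\in(0,1/2]$ such that every $L\in I+\epsilon\mathcal Q$ has its partner in $I+\frac14\mathcal Q'$.

Let $E\subset I+\epsilon\mathcal Q$ be measurable, with at least half the volume of that set. Take a maximal $r$-separated subset of $E$ in Frobenius norm. By Lemmas 1(c) and 2, a sufficiently large constant $r$ makes the partners of its points $1$-separated. The balls of radius $r$ around the chosen points cover $E$, so there are at least $cN$ points.

The balls $L'+\frac14\mathcal B'$ around their partners are disjoint and lie in $I+\frac12\mathcal Q'$. Their union $E'$ satisfies
$$\operatorname{vol}\mathcal Q'\ge\operatorname{vol}E'\ge c\,(N/N')\operatorname{vol}\mathcal Q' .$$
It follows that $N/N'$ is bounded. By symmetry, so is $N'/N$. Therefore $E'$ occupies a constant fraction of $\Theta_R(M')$. Moreover, by Lemmas 1 and 2, each $L''\in E'$ has some $L\in E$ with $\mathrm{KL}(K_L\|K_{L''})\le C_3$, for a constant $C_3$.

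Now fix a test. Let $E$ be the set of $L\in I+\epsilon\mathcal Q$ at which it names $M$ with probability at least $1/2$. If $E$ has less than half the volume, the average error under $M$ is at least a positive constant.

Otherwise, construct $E'$ as above. Let $z$ be the probability that the test names $M$ at a point $L''\in E'$. The data processing inequality gives
$$C_3\ge\tfrac12\log(1/z)-\log2,$$
so $z\ge e^{-2C_3}/4$. The average error under $M'$ is then at least a positive constant. ∎

### Proof of Corollary 2

Write $\delta=\delta_\sigma(M,\hat M)$ and $\kappa=1/(m\Delta^2)$. For $i\to k$ in $M$, let $\bar A_{ki}$ be the sum of the corresponding matrices $A_d$, divided by $m\Delta$. It has operator norm at most $1$. Its entries are at least $\kappa$ on ground edges and zero elsewhere.

(a) Each ground adjacency of $M$ that is absent in $\hat M$ contributes at least $\kappa^2$ to the squared distance from $\bar A_{ki}$ to the adjacency space of $\hat M$. There are thus at most $\delta^2/\kappa^2$ of them per pair of classes, and the same holds with the structures exchanged. Since ground degrees are bounded, only boundedly many unshielded colliders contain a pair whose adjacency differs.

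Consider any other unshielded collider $u\to y\leftarrow v$ of $M$ that is absent in $\hat M$. One of its edges is reversed. By acyclicity, its triple of classes $(i,k,j)$ is not a collider of $\hat M$. The $(u,v)$ entry of $\bar A_{ki}^\top\bar A_{kj}$ is at least $\kappa^2$, while every matrix in $\mathcal U_{ij}$ vanishes there. So there are at most $\delta^2/\kappa^4$ such pairs $(u,v)$ per triple, each with boundedly many common children. Exchanging the structures completes the count.

(b) Suppose each of the two groups of instances has at least $r\ge1$ members, and that $i\to k$ fails in $\hat M$. Then $(i,k,i)$ is a collider of $M$ only. The diagonal of $\bar A_{ki}^\top\bar A_{ki}$ has $r$ zero entries and $r$ entries of size at least $\kappa^2$. Its squared distance from every scalar matrix is at least $r\kappa^4/4$. Hence $r\le4\delta^2/\kappa^4$. ∎
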